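\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Scos}{\Sigma^{\mathrm{cos}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\spn}{span}

\title{Reflection groups as local minimizers of Gaussian minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
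Kunisky (2026) conjectured that, among $n\times n$ correlation matrices $\Sigma$, the variable $\min_i|g_i|$ with $g\sim\N(0,\Sigma)$ is stochastically smallest for $\Scos_{ij}=\cos(\pi(i-j)/n)$. He also reported that numerical optimization runs into spurious local minimizers. We relate both observations to reflection groups. For every finite real reflection group, we prove that the Gram matrix of the unit normals to the mirrors is a strict local minimizer \emph{in stochastic order}: every other correlation matrix in one fixed neighborhood, of whatever rank, has a larger tail probability at every positive threshold. The dihedral groups give the local form of Kunisky's conjecture for all $n$. We then show that every group of rank at least three is strictly worse than $\Scos$ at every positive threshold. This yields $\exp(\Omega(\sqrt n))$ inequivalent spurious local minimizers, common to all tail probabilities and all positive moments. Finally, for each fixed width, the mirrors locally maximize the measure of a union of equal spherical zones. The global conjectures are not settled here.
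\end{abstract}

\section{Introduction}

Given an $n\times n$ correlation matrix $\Sigma$ and $g\sim\N(0,\Sigma)$, put
\[
M(\Sigma):=\min_{1\le i\le n}|g_i|.
\]
Litvak \cite{Lit} conjectured that the Gram matrix of the regular simplex minimizes the moments of $M(\Sigma)$. Kunisky \cite{Kun} refuted this with the rank-two matrix $\Scos_{ij}=\cos(\pi(i-j)/n)$ and proposed the following replacement.

\begin{conjecture}[Conjecture 3.1 of \cite{Kun}]\label{conj}
For all $n\times n$ correlation matrices $\Sigma$ and all $t\ge0$, we have $\PP[M(\Scos)\ge t]\le\PP[M(\Sigma)\ge t]$.
\end{conjecture}

In describing how $\Scos$ was found, Kunisky remarks that standard optimization methods usually miss it, and that both the moments and the tail probabilities can have spurious local minimizers. These are not identified in \cite{Kun}, and one might expect them to move as the threshold or the exponent varies. We ask whether some of them are as rigid as the conjectured optimum. \emph{Are there correlation matrices that minimize all the tail probabilities of $M$ at once, but only locally?}

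We show that there are many. A \emph{root system} is a set $\Phi=\{\pm\alpha_1,\dots,\pm\alpha_n\}\subset\RR^d$ of $2n$ distinct unit vectors that is invariant under the reflection in each \emph{mirror} $\alpha_i^\perp$. Its \emph{rank} is the dimension of its span. Define its \emph{root covariance} by
\[
\Sigma^\Phi_{ij}:=\ip{\alpha_i}{\alpha_j}.
\]
The order and signs of the $\alpha_i$ do not affect the law of $M$. Up to these choices, the only root covariance of rank two is $\Scos$, which comes from the dihedral group. The identity matrix is another root covariance. So is the covariance of the differences $(z_i-z_j)/\sqrt2$, $i<j$, of independent standard Gaussians, for which $M$ is the normalized smallest gap in the sample.

Our main result is that every $\Sigma^\Phi$ has a neighborhood on which it is the unique minimizer of $\PP[M(\Sigma)\ge t]$ for all $t>0$ simultaneously. In particular, Conjecture~\ref{conj} holds near $\Scos$ for every $n$. For a single $t$, the reason is a second variation formula that splits into nonnegative terms, one for each plane spanned by roots. Uniformity in $t$ takes more work. When $t$ is smaller than the perturbation, the cell structure of the slabs $\{|g_i|<t\}$ changes and the second variation no longer controls the probability. There we use a stability result for strips in the plane, based on Bang's lemma.

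\paragraph{Organization}
We begin by computing the law of $M(\Sigma^\Phi)$ and proving that $\Scos$ is strictly the best root covariance (Theorem~\ref{thm:compare}). Next we prove local minimality (Theorem~\ref{thm:main}) and count the resulting spurious minimizers (Corollary~\ref{cor:count}). We then treat spherical zones of a fixed width (Theorem~\ref{thm:zones}). Earlier work is discussed in Section~\ref{sec:discussion}.

\paragraph{Notation}
Standard Gaussian measure is denoted by $\gamma$, its density on $\RR$ by $\varphi$, and the density of $\N(0,\Gamma)$ by $p_\Gamma$. The all-ones vector is $\one$. We write $E$ for the span of $\Phi$, $r$ for its rank, and $W$ for the group generated by its reflections. The case $r=1$ is trivial, so we assume $r\ge2$. Positive constants $c,K$ may depend on $\Phi$ and $d$ and may change between lines.

\section{Comparison of root covariances with $\Scos$}

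We use the following standard facts \cite[Chapter 1]{Hum}. The mirrors cut $\RR^d$ into closed \emph{chambers}, which $W$ permutes simply transitively. For a chamber $C$, let $\Phi_C^+$ be the set of $n$ roots that are nonnegative on $C$. It contains a basis $\Delta_C$ of $E$, the \emph{simple roots}, of which every element of $\Phi_C^+$ is a nonnegative combination. The reflection in $\alpha\in\Delta_C$ permutes $\Phi_C^+\setminus\{\alpha\}$. Every root is the image of a simple root under a product of reflections in simple roots. The intersection of $\Phi$ with a subspace is again a root system.

Let $\rho_C:=\sum_{\alpha\in\Phi_C^+}\alpha$. Its length $|\rho|$ does not depend on $C$, and
\begin{equation}\label{eq:rho}
\ip{\rho_C}{\alpha}=1\quad(\alpha\in\Delta_C),\qquad
\ip{\rho_C}{\beta}>1\quad(\beta\in\Phi_C^+\setminus\Delta_C).
\end{equation}
Indeed, the reflection in a simple root $\alpha$ sends $\rho_C$ to $\rho_C-2\alpha$. Hence $\ip{\rho_C}{\beta}$ is the sum of the coefficients of $\beta$ in the basis $\Delta_C$, and the strict triangle inequality applies. If $\Gamma$ is the Gram matrix of $\Delta_C$, then $\lambda:=\Gamma^{-1}\one$ is the coefficient vector of $\rho_C$. So its entries are positive, and $\ip{\lambda}{\one}=|\rho|^2$. In rank two, $|\rho|=1/\sin(\pi/2n)$.

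\begin{proposition}[Law of $M(\Sigma^\Phi)$]\label{prop:law}
For $t>0$, the set $\{x:\min_i|\ip{x}{\alpha_i}|\ge t\}$ is the disjoint union of the cones $C+t\rho_C$. Consequently, for $g\sim\N(0,\Sigma^\Phi)$,
\[
\PP[M(\Sigma^\Phi)\ge t]=e^{-t^2|\rho|^2/2}\;\EE\exp\Big(-t\sum_{i=1}^n|g_i|\Big).
\]
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:rho}. For the second, substitute $x=y+t\rho_C$ and use that $\ip{y}{\rho_C}=\sum_i|\ip{y}{\alpha_i}|$ for $y\in C$.
\end{proof}

\begin{theorem}\label{thm:compare}
Let $\Phi$ have $2n$ roots and rank $r\ge3$, and let $\Scos$ be of size $n$. Then
\[
\PP[M(\Scos)\ge t]<\PP[M(\Sigma^\Phi)\ge t]\qquad\text{for all }t>0.
\]
\end{theorem}

\begin{proof}
Every point of $C+t\rho_C$ has norm at least $t|\rho|$. So the $n$ zones $\{|\ip{x}{\alpha_i}|\le1/|\rho|\}$ cover the unit sphere. By the theorem of Jiang and Polyanskii \cite{JP}, zones covering a sphere have total angular width at least $\pi$. Therefore
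\begin{equation}\label{eq:JP}
b:=\tfrac12\big(\sin^{-2}(\pi/2n)-|\rho|^2\big)\ge0.
\end{equation}

Let $X\sim\N(0,\Gamma)$, so that $f(t):=\PP[M(\Sigma^\Phi)\ge t]=|W|\,\PP[X_j\ge t\text{ for all }j]$. Then $f'=-\varphi G$, where
\[
G(t)=|W|\sum_{i=1}^r\PP\big[X_j-\Gamma_{ij}X_i\ge(1-\Gamma_{ij})t\text{ for all }j\ne i\big].
\]
We have $G(\infty)=0$. Also $G(0)=2n$, because $f(t)=1-2n\varphi(0)t+O(t^2)$ by the Bonferroni inequalities. Differentiating again,
\begin{align*}
-G'(t)&=\frac{|W|}{\varphi(t)}\sum_{i\ne j}(1-\Gamma_{ij})\int_{\{y\ge0,\ y_i=y_j=0\}}p_\Gamma(t\one+y)\,dy\\
&=e^{-t^2(|\rho|^2-1)/2}\int e^{-t\ip{\lambda}{y}}\,d\mu(y),
\end{align*}
where $\mu$ is a finite nonzero positive measure on $\RR^r_{\ge0}$ that does not depend on $t$. It is concentrated at the origin if $r=2$, and gives the origin no mass if $r\ge3$.

Write $f_0,G_0$ for these functions in the case of $\Scos$. The ratio $G'/G_0'$ is a positive multiple of $\int\exp(bt^2-t\ip{\lambda}{y})\,d\mu(y)$, which is strictly convex by \eqref{eq:JP}. Since $G_0'<0$, the function $G-G_0$ strictly decreases, then strictly increases, then strictly decreases, where a priori some of the three intervals may be empty. It vanishes at $0$ and at $\infty$. So it is negative on $(0,t_*)$ and positive on $(t_*,\infty)$ for some $t_*\in[0,\infty]$. Thus $f-f_0$ strictly increases before $t_*$ and strictly decreases after it. As $f-f_0$ also vanishes at $0$ and at $\infty$, it is positive in between.
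\end{proof}

\section{Local minimality in stochastic order}

\begin{theorem}\label{thm:main}
For every root system $\Phi$ there is $\delta>0$ such that every correlation matrix $\Sigma$ with $0<\|\Sigma-\Sigma^\Phi\|<\delta$ satisfies
\[
\PP[M(\Sigma^\Phi)\ge t]<\PP[M(\Sigma)\ge t]\qquad\text{for all }t>0.
\]
\end{theorem}

\begin{corollary}\label{cor:count}
Every root covariance of rank at least three is a strict local minimizer, and not a global minimizer, of $\PP[M(\Sigma)\ge t]$ for every $t>0$ and of $\EE[M(\Sigma)^p]$ for every $p>0$. Up to permutations and sign changes, there are at least $\exp((\pi\sqrt{2/3}-o(1))\sqrt n)$ such matrices of size $n$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:compare} and~\ref{thm:main}, integrating the tails to obtain the moments. For the second, take a partition of $n$ with no part equal to $2$, and form the block-diagonal matrix with cosine blocks of those sizes. This is a root covariance, and the partition is recovered from the connected components of its pattern of nonzero entries. The number $P^*(n)$ of these partitions is nondecreasing in $n$, and $\sum_{k\ge0}P^*(n-2k)$ counts all partitions of $n$. The Hardy--Ramanujan asymptotic gives the bound.
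\end{proof}

The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Perturbations of a root system}

A \emph{configuration} is a family $u=(u_\alpha)_{\alpha\in\Phi}$ of unit vectors in $\RR^d$ with $u_{-\alpha}=-u_\alpha$. The root system itself is the configuration $u^0_\alpha=\alpha$. Set
\[
f(u,t):=\gamma\{x:|\ip{x}{u_\alpha}|\ge t\text{ for all }\alpha\in\Phi\}.
\]
A tangent vector at $u^0$ is a family $v$ with $v_\alpha\perp\alpha$ and $v_{-\alpha}=-v_\alpha$. We use the geodesic coordinates
\[
u(v)_\alpha:=e^{\Omega_\alpha}\alpha,\qquad\Omega_\alpha:=v_\alpha\alpha^\top-\alpha v_\alpha^\top,
\]
and always write $\varepsilon:=|v|$. Call $v$ \emph{trivial} if $v_\alpha=A\alpha$ for a single skew-symmetric matrix $A$. Let $\T$ be the orthogonal complement of the trivial vectors. A shortest geodesic to the $O(d)$-orbit of $u^0$ is normal to that orbit. So, after an orthogonal transformation, every configuration near $u^0$ is $u(v)$ for a small $v\in\T$.

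The group $W$ acts on configurations by $(w\cdot u)_\alpha=wu_{w^{-1}\alpha}$. This action fixes $u^0$ and preserves $f$. By a \emph{root plane} we mean a two-dimensional subspace spanned by roots.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(a)] A $W$-invariant function that is differentiable at $u^0$ has zero gradient there.
\item[(b)] If the restriction of $v$ to $\Phi\cap\Pi$ is trivial for every root plane $\Pi$, then $v$ is trivial.
\item[(c)] Let $u$ be near $u^0$. Suppose that for every root plane $\Pi$ the vectors $u_\alpha$, $\alpha\in\Phi\cap\Pi$, lie within distance $\eta$ of some two-dimensional subspace. Let $V$ be a subspace spanned by roots, and $B$ a set of simple roots of $\Phi\cap V$. Then every $u_\alpha$ with $\alpha\in\Phi\cap V$ lies within $K\eta$ of $\spn\{u_\beta:\beta\in B\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradient $v$ is $W$-invariant. Applying the reflection $s_\alpha$ in $\alpha^\perp$ gives $v_\alpha=s_\alpha v_{-\alpha}=-v_\alpha$.

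For the other parts, note that all roots are obtained from the simple ones by repeatedly adjoining a root in the span of two independent roots already obtained.

(b) Define a linear map $A:E\to\RR^d$ by $A\alpha=v_\alpha$ on the simple roots of one chamber. Since $v$ is linear on each root plane, induction gives $v_\alpha=A\alpha$ on all of $\Phi$. Any two simple roots satisfy $\ip{A\alpha}{\beta}+\ip{\alpha}{A\beta}=0$, so $A$ extends to a skew-symmetric map of $\RR^d$.

(c) We may assume $\eta$ is small. If a root $\alpha$ lies in the span of independent roots $\beta,\beta'$, then $u_\alpha$ is within $K\eta$ of a combination of $u_\beta,u_{\beta'}$ with bounded coefficients. Apply the same induction in $\Phi\cap V$.
\end{proof}

A \emph{fan} is a list of $m\ge2$ unit vectors $a_1,\dots,a_m$ in a plane such that, with $a_{j+m}:=-a_j$, the vectors $a_1,\dots,a_{2m}$ are distinct and in counterclockwise order. Indices are taken modulo $2m$. Let $\theta_j$ be the angle from $a_j$ to $a_{j+1}$. The fan is \emph{regular} if all $\theta_j=\pi/m$. For $\zeta\in\RR^m$, put $\zeta_{j+m}:=-\zeta_j$ and
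\[
q(\zeta):=\sum_{j=1}^m\frac{(\zeta_j^2+\zeta_{j+1}^2)\cos\theta_j-2\zeta_j\zeta_{j+1}}{\sin\theta_j}.
\]

\begin{lemma}\label{lem:wirt}
We have $q(\zeta)\ge0$, with equality exactly when $\zeta_j=\ip{a_j}{x}$ for all $j$ and some $x$.
\end{lemma}

\begin{proof}
Let $\psi$ be the continuous function on the unit circle that equals $\zeta_j$ at $a_j$ and solves $\psi''+\psi=0$ between these points. Integration by parts gives $2q(\zeta)=\int_0^{2\pi}(\psi'^2-\psi^2)$. Since $\psi$ is odd under the antipodal map, it has mean zero. The claim is now Wirtinger's inequality with its equality case.
\end{proof}

\subsection{The second variation}

We approximate $f$ by keeping only the walls of each chamber:
\[
P_C(u,t):=\{x:\ip{x}{u_\alpha}\ge t\text{ for all }\alpha\in\Delta_C\},\qquad
F(u,t):=\sum_C\gamma(P_C(u,t)).
\]
The function $F$ is $W$-invariant and smooth near $u^0$, and $F(u^0,t)=f(u^0,t)$. By \eqref{eq:rho}, the coefficients of a nonsimple positive root sum to more than $1$. Hence, for $u=u(v)$,
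\begin{equation}\label{eq:incl}
x\in P_C(u,t),\quad\varepsilon|x|\le ct\qquad\Longrightarrow\qquad\ip{x}{u_\beta}\ge t\text{ for all }\beta\in\Phi_C^+.
\end{equation}
The sets defined by the right-hand condition are disjoint for different $C$, and all lie in the set measured by $f(u,t)$.

Let $\Pi$ be a root plane. Its roots form a regular fan $a_1,\dots,a_{2m}$ with angle $\theta=\pi/m$. Let $a_j'$ be $a_j$ rotated by $\pi/2$ in $\Pi$, and write
\[
v_{a_j}=\omega_ja_j'+w_j,\qquad w_j\in\Pi^\perp.
\]
Then $\omega_{j+m}=\omega_j$ and $w_{j+m}=-w_j$. Define
\[
A_\Pi:=\sum_{j=1}^m(\omega_{j+1}-\omega_j)^2,\qquad
Q_\Pi(y):=q\big(\ip{y}{w_1},\dots,\ip{y}{w_m}\big)\quad(y\in\Pi^\perp).
\]
By Lemma~\ref{lem:wirt}, $Q_\Pi$ is positive semidefinite. If $A_\Pi=0$ and $Q_\Pi\equiv0$, then $\omega_j$ is constant and $w_j$ is linear in $a_j$, so $v$ is trivial on $\Phi\cap\Pi$. Lemma~\ref{lem:rigid}(b) therefore gives:
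\begin{equation}\label{eq:nondeg}
\text{if $v$ is not trivial, then $A_\Pi>0$ or $Q_\Pi\not\equiv0$ for some $\Pi$.}
\end{equation}

Call a chamber \emph{adjacent} to $\Pi$ if two of its simple roots lie in $\Pi$. These two roots are then $-a_j,a_{j+1}$ for a unique $j$. The roots vanishing at a point of a chamber are spanned by the simple roots vanishing there. So every generic point of $\Pi^\perp$, and hence every point of $\Pi^\perp$, lies in an adjacent chamber. Let $\rho_C'$ be the projection of $\rho_C$ onto $\Pi^\perp$. If $0\ne x\in C\cap E\cap\Pi^\perp$, then $\ip{\rho_C'}{x}=\sum_i|\ip{\alpha_i}{x}|>0$. It follows that
\begin{equation}\label{eq:span}
\text{the vectors $\rho_C'$, for $C$ adjacent to $\Pi$, span $E\cap\Pi^\perp$.}
\end{equation}

Let $x_j\in\Pi$ satisfy $\ip{x_j}{-a_j}=\ip{x_j}{a_{j+1}}=1$, so that $|x_j|=1/\sin(\theta/2)$. The set
\[
Y_\Pi:=\{y\in\Pi^\perp:|\ip{tx_j+y}{\alpha}|\ge t\text{ for all }\alpha\in\Phi\}
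\]
does not depend on $j$, because the reflections in the roots of $\Pi$ fix $\Pi^\perp$ and generate a group that is transitive on the $x_j$. By \eqref{eq:rho} and Proposition~\ref{prop:law}, $Y_\Pi$ is the disjoint union of the cones $t\rho_C'+(C\cap\Pi^\perp)$ over the chambers with $-a_j,a_{j+1}\in\Delta_C$. These cones have nonempty interior in $\Pi^\perp$. Let $\nu_\Pi$ be the standard Gaussian measure of $\Pi^\perp$, restricted to $Y_\Pi$ and multiplied by $\pi^{-1}e^{-t^2|x_j|^2/2}$.

\begin{proposition}[Second variation]\label{prop:hess}
For $t>0$, the derivative $F''[v]:=\frac{d^2}{ds^2}F(u(sv),t)\big|_{s=0}$ is
\begin{equation}\label{eq:hess}
F''[v]=\sum_\Pi\int\left(\frac{t^2\cot^2(\theta/2)}{\sin\theta}\,A_\Pi+Q_\Pi(y)\right)d\nu_\Pi(y),
\end{equation}
where $\theta$ depends on $\Pi$. In particular, $F''[v]>0$ unless $v$ is trivial.
\end{proposition}

\begin{proof}
Let $H$ be the indicator of $[t,\infty)$, so that $H'$ is a Dirac mass, and put $u_\alpha(s)=e^{s\Omega_\alpha}\alpha$. The constraints defining $P_C$ are linearly independent, so the following differentiations are justified by mollifying $H$. Differentiate once, and substitute $x\mapsto e^{s\Omega_\alpha}x$ in the term indexed by $\alpha$:
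\[
\frac{d}{ds}\gamma(P_C)=\sum_{\alpha\in\Delta_C}\int H'(\ip{x}{\alpha})\,\ip{x}{v_\alpha}\prod_{\beta\in\Delta_C\setminus\{\alpha\}}H\big(\ip{x}{e^{-s\Omega_\alpha}u_\beta(s)}\big)\,d\gamma(x).
\]
The second derivative at $0$ is thus a sum over unordered pairs $\{\alpha,\beta\}\subset\Delta_C$ of
\[
\int T_{\alpha\beta}(x)\,H'(\ip{x}{\alpha})H'(\ip{x}{\beta})\prod_{\beta'\in\Delta_C\setminus\{\alpha,\beta\}}H(\ip{x}{\beta'})\,d\gamma(x),
\]
where $T_{\alpha\beta}=\ip{x}{v_\alpha}\ip{x}{v_\beta-\Omega_\alpha\beta}+\ip{x}{v_\beta}\ip{x}{v_\alpha-\Omega_\beta\alpha}$. Write $\xi_\alpha=\ip{x}{v_\alpha}$. On the flat $\ip{x}{\alpha}=\ip{x}{\beta}=t$,
\[
T_{\alpha\beta}=2\xi_\alpha\xi_\beta-\ip{\alpha}{\beta}(\xi_\alpha^2+\xi_\beta^2)+t\ip{v_\alpha}{\beta}\xi_\alpha+t\ip{v_\beta}{\alpha}\xi_\beta.
\]

Now fix $\alpha=-a_j$ and $\beta=a_{j+1}$ in a root plane $\Pi$. The chambers with these two simple roots together contribute $(2\sin\theta)^{-1}\int T_{\alpha\beta}(tx_j+y)\,d\nu_\Pi(y)$. With $k=\cot(\theta/2)$ and $\zeta_j=\ip{y}{w_j}$, we have
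\begin{gather*}
\xi_\alpha=-(tk\omega_j+\zeta_j),\qquad\xi_\beta=tk\omega_{j+1}+\zeta_{j+1},\qquad\ip{\alpha}{\beta}=-\cos\theta,\\
\ip{v_\alpha}{\beta}=-\omega_j\sin\theta,\qquad\ip{v_\beta}{\alpha}=\omega_{j+1}\sin\theta.
\end{gather*}
Since $k^2\cos\theta+k\sin\theta=k^2$, this gives
\[
T_{\alpha\beta}=t^2k^2(\omega_{j+1}-\omega_j)^2+(\zeta_j^2+\zeta_{j+1}^2)\cos\theta-2\zeta_j\zeta_{j+1}+(\text{terms bilinear in }\omega,\zeta).
\]
The bilinear terms for $j$ and $j+m$ cancel, because $\nu_\Pi$ is the same for both. Summing over the $2m$ values of $j$ yields \eqref{eq:hess}. Positivity follows from \eqref{eq:nondeg}.
\end{proof}

\subsection{Thresholds bounded away from zero}

\begin{proposition}\label{prop:large}
For every $t_0>0$ there is $c>0$ such that $f(u(v),t)\ge(1+c\varepsilon^2)f(u^0,t)$ whenever $t\ge t_0$, $v\in\T$ and $\varepsilon\le c$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $t_0$. Put $\tau=t^{-2}$. Let $\Gamma_C$ be the Gram matrix of $(u_\alpha)_{\alpha\in\Delta_C}$, and let $\lambda_C=\Gamma_C^{-1}\one$, which has positive entries near $u^0$. The substitution $(\ip{x}{u_\alpha})_{\alpha\in\Delta_C}=t\one+y/t$ gives
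\begin{equation}\label{eq:laplace}
\gamma(P_C(u,t))=t^{-r}e^{-t^2\ip{\lambda_C}{\one}/2}\int_{\RR^r_{\ge0}}e^{-\ip{\lambda_C}{y}}p_{\Gamma_C}(\sqrt\tau\,y)\,dy.
\end{equation}
The integral is positive and smooth in $(v,\tau)$, up to and including $\tau=0$. Averaging over chambers, we may therefore write
\[
\frac{F(u(v),t)}{F(u^0,t)}=\avg_C\,e^{\ell_C(v,\tau)/\tau},
\]
with $\ell_C$ smooth for $\tau\ge0$ and $\ell_C(0,\tau)=0$. Let $\ell_C'(v,\tau)$ and $\ell_C''(v,\tau)$ be the first two derivatives of $s\mapsto\ell_C(sv,\tau)$ at $0$. By Lemma~\ref{lem:rigid}(a), $\avg_C\ell_C'=0$ for $\tau>0$, and so also for $\tau=0$. Moreover,
\begin{equation}\label{eq:ratio}
\frac{\tau F''[v]}{F(u^0,t)}=\avg_C\big(\ell_C''+(\ell_C')^2/\tau\big).
\end{equation}

We claim that for fixed $v\in\T\setminus\{0\}$ the left side has positive lower limit as $t\to\infty$. Take $\Pi$ as in \eqref{eq:nondeg}, and let $C$ be adjacent to $\Pi$. By the substitution used in \eqref{eq:laplace}, the part of $\nu_\Pi$ on $t\rho_C'+(C\cap\Pi^\perp)$ has mass of order $t^{-(r-2)}e^{-t^2|\rho|^2/2}$, which is the order of $F(u^0,t)/\tau$. After normalization, this part is the law of $t\rho_C'+z+o(1)$, where $z$ is standard Gaussian in $E^\perp$ and the error tends to zero in probability. The claim now follows from \eqref{eq:hess} if $A_\Pi>0$, or if $Q_\Pi(\rho_C')>0$ for some adjacent $C$. Otherwise, by \eqref{eq:span}, the nonzero semidefinite form $Q_\Pi$ has $E\cap\Pi^\perp$ in its kernel. Then $\EE Q_\Pi(z)>0$, and Fatou's lemma gives the claim.

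Suppose $v\in\T\setminus\{0\}$ has $\ell_C'(v,0)=0$ for all $C$. Then $\ell_C'(v,\tau)=O(\tau)$, so \eqref{eq:ratio} and the claim give $\avg_C\ell_C''(v,0)>0$. By compactness of the unit sphere of $\T$, there is thus $L\ge1$ for which $\avg_C(\ell_C''+L(\ell_C')^2)$ is positive definite on $\T$ at $\tau=0$. This form is the Hessian of $\avg_C(e^{L\ell_C}-1)/L$, whose value and gradient vanish at $v=0$ for every $\tau$. Hence that function is at least $c\varepsilon^2$ for small $v\in\T$ and all $\tau\le\tau_1$, for some $\tau_1\in(0,1/L]$. Since $(e^{s\ell}-1)/s$ is nondecreasing in $s>0$ for every real $\ell$, we obtain
\begin{equation}\label{eq:Fgain}
F(u(v),t)\ge(1+c\varepsilon^2)F(u^0,t)
\end{equation}
for $\tau\le\tau_1$. On the remaining compact range of $t\ge t_0$, the same bound follows from Proposition~\ref{prop:hess} and Taylor's theorem.

It remains to pass from $F$ to $f$. The normalized integrand in \eqref{eq:laplace} has uniformly bounded third moment. So $|x|^3$ has mean at most $Kt^3$ under $\gamma$ conditioned on $P_C(u,t)$. By \eqref{eq:incl} and Markov's inequality, $f(u,t)\ge(1-K\varepsilon^3)F(u,t)$. Together with \eqref{eq:Fgain}, this proves the proposition.
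\end{proof}

\subsection{Overlap of strips in the plane}

For pairwise nonparallel vectors $a_1,\dots,a_m\in\RR^2$ and $\zeta\in\RR^m$, put $h_j(y):=\ip{a_j}{y}+\zeta_j$. Let $N(y)$ be the number of strips $\{|h_j|<1\}$, $1\le j\le m$, containing $y$. The \emph{overlap} of these strips is
\[
J(a,\zeta):=\int_{\RR^2}(N(y)-1)_+\,dy.
\]
In the next lemma it is essential that $\zeta$ may be arbitrarily large.

\begin{lemma}\label{lem:strips}
Let $a^0$ be a regular fan of $m$ vectors. There is $c>0$ such that, for all fans $a$ near $a^0$ and all $\zeta$ with $\zeta_1=\zeta_2=0$,
\[
J(a,\zeta)\ge J(a^0,0)+c\sum_{j=1}^m(\theta_j-\pi/m)^2+c\min(1,|\zeta|^2).
\]
Moreover, $J(a,0)=\sum_{j=1}^{2m}\cot(\theta_j/2)$ for every fan $a$.
\end{lemma}

\begin{proof}
In the first three steps $a$ is an arbitrary fan.

\emph{Step 1: sectors.} The uncovered set $U=\{N=0\}$ is the disjoint union of the cells $U_e=\{e_jh_j\ge1\text{ for }1\le j\le m\}$, $e\in\{\pm1\}^m$. Outside a large disc it agrees with the union of the $2m$ sectors $S_j=\{h_j\le-1,\ h_{j+1}\ge1\}$, of openings $\theta_j$. Write $U_j\subset S_j$ for the cell that agrees with $S_j$ there.

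Let $B_R$ be the disc of radius $R\to\infty$ about the origin. The indicator of $U$ is $1-N+(N-1)_+$, so
\begin{equation}\label{eq:areaU}
\area(U\cap B_R)=\pi R^2-4mR+J(a,\zeta)+o(1).
\end{equation}
A sector $\{\ip{\mathbf n}{y}\ge s,\ \ip{\mathbf n'}{y}\ge s'\}$ with unit normals and opening $\theta$ meets $B_R$ in area
\begin{equation}\label{eq:sector}
\frac{\theta R^2}{2}-(s+s')R+\frac{(s^2+s'^2)\cos\theta+2ss'}{2\sin\theta}+o(1).
\end{equation}
For $S_j$ we have $s=1+\zeta_j$ and $s'=1-\zeta_{j+1}$. The terms linear in $\zeta$ cancel between $j$ and $j+m$, and so
\begin{equation}\label{eq:areaS}
\sum_{j=1}^{2m}\area(S_j\cap B_R)=\pi R^2-4mR+\sum_{j=1}^{2m}\cot(\theta_j/2)+q(\zeta)+o(1).
\end{equation}
When $\zeta=0$, the set $U$ is the disjoint union of the $S_j$. This gives the formula for $J(a,0)$. In general,
\begin{equation}\label{eq:near}
\text{if $U_j=S_j$ for all $j$, then }J(a,\zeta)\ge J(a,0)+q(\zeta).
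\end{equation}

\emph{Step 2: Bang's argument.} Put $z_e=\sum_{j\le m}e_ja_j$ and $\Psi_y(e)=\sum_{j\le m}e_jh_j(y)+|z_e|^2/2$. If $e'$ is $e$ with its $j$th sign reversed, then
\begin{equation}\label{eq:flip}
\Psi_y(e)-\Psi_y(e')=2\big(e_jh_j(y+z_e)-1\big).
\end{equation}
Hence $y\in U_e-z_e$ whenever $e$ maximizes $\Psi_y$. The translated cells $U_e-z_e$ therefore cover the plane. Let $\Lambda(y)\ge1$ be the multiplicity of this covering, and let $D(a,\zeta)=\int(\Lambda-1)\ge0$.

Write $z_j$ for the vector $z_e$ of the cell $U_j$. Then $z_{j-1}-z_j=2a_j$ and $z_{j+m}=-z_j$. With $c_j:=1+\ip{a_j}{z_j}=c_{j+m}$, we get
\[
S_j-z_j=\{h_j+c_j\le0,\ h_{j+1}+c_{j+1}\ge0\}.
\]
By \eqref{eq:sector}, these translated sectors meet $B_R$ in total area $\pi R^2+q(\zeta)+\kappa(a)+o(1)$. Here $\kappa(a)$ is a quadratic form in the $c_j$, and the mixed terms in $c_j$ and $\zeta_j$ again cancel between $j$ and $j+m$. The function $\kappa$ is continuous. It vanishes at $a^0$, where all $c_j=0$ by \eqref{eq:rho}.

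Translating a bounded set does not change its area inside a large disc. So, for large $R$,
\[
\int_{B_R}\Lambda-\area(U\cap B_R)=\sum_{j=1}^{2m}\big[\area((S_j-z_j)\cap B_R)-\area(S_j\cap B_R)\big].
\]
Using \eqref{eq:areaU} and \eqref{eq:areaS}, we find
\begin{equation}\label{eq:defect}
J(a,\zeta)-J(a,0)=D(a,\zeta)-\kappa(a),\qquad\kappa(a)=D(a,0)\ge0.
\end{equation}

\emph{Step 3: if $D(a,\zeta)=0$ and $\zeta_1=\zeta_2=0$, then $\zeta=0$ and $a$ is regular.} Let $U_e$ have nonempty interior. Since $\Lambda=1$ almost everywhere, $e$ maximizes $\Psi_y$ for almost every $y\in U_e-z_e$, and by continuity for every such $y$. Suppose $x=y+z_e\in U_e$ has $e_jh_j(x)=1$. By \eqref{eq:flip}, $e'$ also maximizes $\Psi_y$. So the mirror image $x-2e_ja_j$ of $x$ across the $j$th strip lies in $U_{e'}$.

If also $e_ih_i(x)=1$ for some $i\ne j$, this implies $\ip{e_ia_i}{e_ja_j}\le0$. Thus every exterior angle of $U_e$ is at least $\pi/2$. The exterior angles of $U_j$ sum to $\pi-\theta_j<\pi$, so $U_j$ has exactly one vertex and equals $S_j$. Now \eqref{eq:near} and \eqref{eq:defect} give $q(\zeta)\le0$, and Lemma~\ref{lem:wirt} gives $\zeta=0$.

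The edge of $S_j$ along the $j$th strip then starts at distance $\cot(\theta_j/2)$ from the origin, measured along the strip. Its mirror image lies in the edge of $S_{j-1}$, which starts at $\cot(\theta_{j-1}/2)$. Hence $\theta_{j-1}\ge\theta_j$ for all $j$, and the angles are equal.

\emph{Step 4: conclusion.} Since $\cot(\theta/2)$ has positive second derivative on $(0,\pi)$, we have $J(a,0)\ge J(a^0,0)+c\sum_j(\theta_j-\pi/m)^2$ near $a^0$. It remains to show that $J(a,\zeta)-J(a,0)\ge c\min(1,|\zeta|^2)$.

At $(a^0,0)$, the apex of $S_j$ satisfies all the other inequalities defining $U_j$ strictly, by \eqref{eq:rho}. Also, $S_j$ and $U_j$ always have the same recession cone. So there is $\delta_0>0$ such that $U_j=S_j$ for all $j$ when $a$ is near $a^0$ and $|\zeta|\le\delta_0$. In this range the bound follows from \eqref{eq:near}, as $q$ is uniformly positive definite on $\{\zeta_1=\zeta_2=0\}$.

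For $|\zeta|\ge\delta_0$, by \eqref{eq:defect} it suffices to bound $D(a,\zeta)$ away from zero for $a$ near $a^0$. Suppose instead that $D\to0$ along a sequence with $a\to a^0$ and $|\zeta|\ge\delta_0$. Pass to a subsequence on which each $\zeta_j$ has a limit $\zeta_j^*\in[-\infty,\infty]$. Let $I\supset\{1,2\}$ be the set of indices with finite limit. For fixed $y$ and $j\notin I$, the condition $e_jh_j(y+z_e)\ge1$ eventually just says $e_j=\operatorname{sign}\zeta_j^*$. So $\Lambda$ converges almost everywhere to a translate of the multiplicity function of the strips $(a_j^0,\zeta_j^*)_{j\in I}$. By Fatou's lemma, that family has $D=0$. By Step 3, it is a regular fan with zero offsets. Its first angle is $\pi/m$, so $|I|=m$. Thus $\zeta\to0$, a contradiction.
\end{proof}

\subsection{Small thresholds}

\begin{proposition}\label{prop:small}
There are $t_0,c>0$ such that $f(u(v),t)\ge f(u^0,t)+ct^2\varepsilon^2$ whenever $0<t\le t_0$, $v\in\T$ and $\varepsilon\le c$.
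\end{proposition}

\begin{proof}
Assume $t\le1$, write $u_i=u_{\alpha_i}$, and let $z\sim\N(0,I_d)$. By inclusion--exclusion,
\[
f(u,t)=\sum_{S\subset\{1,\dots,n\}}(-1)^{|S|}\,\PP\big[|\ip{z}{u_i}|<t\text{ for all }i\in S\big].
\]
The terms with $|S|\le1$ do not depend on $u$.

For each subspace $V$ of dimension $k\ge2$ spanned by roots, fix simple roots $B$ of $\Phi\cap V$. For a root plane take $B=\{-a_1,a_2\}$. Identify $V(u):=\spn\{u_\beta:\beta\in B\}$ with $\RR^k$ by Gram--Schmidt. For $\alpha_i\in V$, write
\[
u_i=b_i+b_i^\perp,\qquad b_i\in V(u),\quad b_i^\perp\perp V(u),\qquad\zeta_i:=\ip{z}{b_i^\perp}/t.
\]
These objects depend on $V$. The random vector $\zeta$ is independent of the projection of $z$ onto $V(u)$. Let $\eta$ be the largest value of $|b_i^\perp|$ over all root planes. Then $\eta\le K\varepsilon$. By Lemma~\ref{lem:rigid}(c), $|b_i^\perp|\le K\eta$ for every $V$.

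If the roots indexed by $S$ span $V$, the corresponding probability is
\[
\frac{t^k}{(2\pi)^{k/2}}\,\EE\int_{X_S(b,\zeta)}e^{-t^2|y|^2/2}\,dy,\qquad
X_S(b,\zeta):=\{y\in\RR^k:|\ip{b_i}{y}+\zeta_i|<1\text{ for }i\in S\}.
\]
When $k=2$, split the exponential as $1+(e^{-t^2|y|^2/2}-1)$. Since $\sum_{s\ge2}(-1)^s\binom Ns=(N-1)_+$, we obtain
\begin{equation}\label{eq:expand}
f(u,t)=1-n\PP[|z_1|<t]+\frac{t^2}{2\pi}\sum_\Pi\EE J(b^\Pi,\zeta^\Pi)+\mathcal R(u).
\end{equation}
Here $\mathcal R$ is $t^3$ times a fixed linear combination of terms $\EE I_S(b,\zeta)$, where
\[
I_S(b,\zeta):=\int_{X_S(b,\zeta)}\chi(y)\,dy,\qquad
\chi(y):=\begin{cases}(e^{-t^2|y|^2/2}-1)/t,&k=2,\\ t^{k-3}e^{-t^2|y|^2/2},&k\ge3.\end{cases}
\]
For each root plane, we choose the signs and order of its roots as in its regular fan $a^0$. Then the normalized vectors $b_j/|b_j|$ form a fan $a$ near $a^0$, and $\zeta_1=\zeta_2=0$.

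\emph{The remainder.} The function $\chi$ is even and $1$-Lipschitz, with $|\chi(0)|\le1$. The polytope $X_S$ has volume at most $K$ and lies in a ball of radius $K(1+|\zeta|)$ about the origin. So $|I_S|\le K(1+|\zeta|)$.

For $|\zeta|\le1$, the function $I_S$ has a Lipschitz gradient in $(b,\zeta)$, with bounds independent of $t$. Indeed, its gradient in $(b_i,\zeta_i)$ is the difference of the integrals of $\chi(y)(y,1)/|b_i|$ over the two facets belonging to $i$. No two of the $b_j$ are parallel. So, within its own hyperplane, each of these facets is a bounded set cut out by inequalities whose normals are bounded away from zero. Its indicator therefore depends on $(b,\zeta)$ in a Lipschitz way in $L^1$.

As $I_S$ is even in $\zeta$, these two facts give, for all $\zeta$,
\[
|I_S(b,\zeta)-I_S(b,0)|\le K\min(|\zeta|^2,|\zeta|).
\]
Let $\mathcal R_0(u)$ be $\mathcal R(u)$ with every $\zeta$ replaced by $0$. Then
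\begin{equation}\label{eq:rem1}
|\mathcal R(u)-\mathcal R_0(u)|\le Kt^3\min(\eta^2/t^2,\eta/t)=K\max(t,\eta)\min(t,\eta)^2,
\end{equation}
and the gradient of $\mathcal R_0$ is $Kt^3$-Lipschitz.

That gradient vanishes at $u^0$. To see this, fix $t$ and let $v\to0$ in the whole tangent space. The argument above with $\chi=1$ gives $\EE J(b,\zeta)=J(b,0)+O_t(\varepsilon^2)$. Since $|b_j|=1-O(\varepsilon^2)$, we have $J(b,0)=J(a,0)+O(\varepsilon^2)$. The cotangent formula in Lemma~\ref{lem:strips} gives $J(a,0)=J(a^0,0)+O(\varepsilon^2)$, because the angles have a fixed sum. By \eqref{eq:expand} and \eqref{eq:rem1}, $f(\cdot,t)$ is therefore differentiable at $u^0$ with the same gradient as $\mathcal R_0$. This gradient is zero by Lemma~\ref{lem:rigid}(a). Hence, uniformly in $t$,
\begin{equation}\label{eq:rem2}
|\mathcal R_0(u)-\mathcal R_0(u^0)|\le Kt^3\varepsilon^2.
\end{equation}

\emph{The main term.} Let $\Theta^2$ be the sum of $(\theta_j-\pi/m)^2$ over the angles of the fans $a$ of all root planes. As $|b_j|\le1$, the strip $\{|\ip{b_j}{y}+\zeta_j|<1\}$ contains the strip $\{|\ip{a_j}{y}+\zeta_j/|b_j||<1\}$. Overlap does not decrease when strips are widened. In addition, one of the $\zeta_j^\Pi$ is a centered Gaussian of variance $\eta^2/t^2$. Lemma~\ref{lem:strips} thus shows that the term of \eqref{eq:expand} involving $J$ exceeds its value at $u^0$ by at least $c(t^2\Theta^2+\min(t,\eta)^2)$. With \eqref{eq:rem1} and \eqref{eq:rem2},
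\begin{equation}\label{eq:final}
f(u,t)-f(u^0,t)\ge c\big(t^2\Theta^2+\min(t,\eta)^2\big)-K\max(t,\eta)\min(t,\eta)^2-Kt^3\varepsilon^2.
\end{equation}

Finally, consider the smooth map sending $v$ to all the $\theta_j-\pi/m$ and $b_j^\perp$ of all root planes. If $v$ is in the kernel of its differential at $0$, then in each root plane $\omega_j$ is constant and $w_j$ is linear in the root. So $v$ is trivial by Lemma~\ref{lem:rigid}(b). Hence $\varepsilon^2\le K(\Theta^2+\eta^2)$ for small $v\in\T$. As $\min(t,\eta)\ge t\eta$, we get $t^2\Theta^2+\min(t,\eta)^2\ge ct^2\varepsilon^2$. Both error terms in \eqref{eq:final} are therefore absorbed when $t$ and $\varepsilon$ are below fixed constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d=n$ and realize the $\alpha_i$ as the columns of $(\Sigma^\Phi)^{1/2}$. If $\Sigma$ is close to $\Sigma^\Phi$, the columns of $\Sigma^{1/2}$ form a configuration close to $u^0$. So $\Sigma$ is the Gram matrix of $u(v)$ for a small $v\in\T$, and $v\ne0$ if $\Sigma\ne\Sigma^\Phi$. Apply Proposition~\ref{prop:small}, and then Proposition~\ref{prop:large} with the same $t_0$.
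\end{proof}

\section{Local volumetric zone theorem}

For a unit vector $u$ and $t>0$, let $Z(u,t):=\{x\in\SS^{d-1}:|\ip{x}{u}|\le t\}$, and let $\sigma$ be the uniform probability measure on $\SS^{d-1}$. The volumetric zone conjecture \cite[Conjecture 4.1]{Kun} asserts that $\sigma(\bigcup_iZ(u_i,t))$ is largest when the $u_i$ form a regular fan. We saw in the proof of Theorem~\ref{thm:compare} that the zones of a root system cover the sphere when $t\ge1/|\rho|$. For each smaller width they are still locally optimal. In particular, this holds for the regular fan.

\begin{theorem}\label{thm:zones}
Let $\Phi\subset\RR^d$ be a root system, $d\ge3$, and $0<t<1/|\rho|$. For all unit vectors $(u_1,\dots,u_n)$ in a neighborhood of $(\alpha_1,\dots,\alpha_n)$, which may depend on $t$,
\[
\sigma\Big(\bigcup_{i=1}^nZ(u_i,t)\Big)\le\sigma\Big(\bigcup_{i=1}^nZ(\alpha_i,t)\Big).
\]
Equality holds only if one orthogonal map sends each $\alpha_i$ to $u_i$.
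\end{theorem}

\begin{proof}
By \eqref{eq:incl}, for $u$ near $u^0$ the uncovered measure is at least $F_\sigma(u):=\sum_C\sigma(P_C(u,t))$, with equality at $u^0$. Every intersection of bounding hyperplanes of $P_C(u^0,t)$ contains the point $t\rho_C$ of the open unit ball. So it meets the sphere transversally or not at all, and $F_\sigma$ is smooth near $u^0$. Its gradient at $u^0$ vanishes by Lemma~\ref{lem:rigid}(a).

The derivation of \eqref{eq:hess} used only this transversality and the rotation invariance of the measure. It therefore applies to $F_\sigma$. Now $\nu_\Pi$ is a positive multiple of the uniform measure on the sphere $\{y\in\Pi^\perp:|y|^2=1-t^2|x_j|^2\}$, restricted to $Y_\Pi$. The set $Y_\Pi$ contains a full-dimensional cone whose apex $t\rho_C'$ lies strictly inside that sphere. So the support of $\nu_\Pi$ is nonempty and spans $\Pi^\perp$. By \eqref{eq:nondeg}, the Hessian of $F_\sigma$ is positive definite on $\T$.
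\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Related work}

The closest earlier work is \cite{Kun}, which contains the two conjectures, the law of $M(\Scos)$, and the numerical observation behind our question. We know of no other study of the local minimizers of this problem. For Gaussian maxima, stochastic extremality of the regular simplex is the subject of Mulgund's recent work \cite{Mul}.

Root systems appear in a neighboring problem. Mart\'inez and Ortega-Moreno \cite{MO} proved the strong polarization inequality $\min_{|x|=1}\sum_i\ip{x}{u_i}^{-2}\le n^2$ for unit vectors $u_i$, and observed that every root system attains equality; see also \cite{MO2}. In that problem all reflection groups tie for the optimum. For Gaussian minima they are all local optima, and Theorem~\ref{thm:compare} singles out the dihedral group among them.

The covering theorem used in \eqref{eq:JP} was conjectured by Fejes T\'oth \cite{FT} and proved in \cite{JP}. Counting sign changes, as in Theorem~\ref{thm:compare}, is a classical way to compare distributions \cite{KN}. That derivatives of orthant probabilities live on faces of codimension two goes back to Schl\"afli and to Plackett \cite{Pla}. The maximization over signs in Lemma~\ref{lem:strips} is Bang's \cite{Ban}. Bakaev and Polyanskii \cite{BP} used it as a volume-preserving piecewise translation to bound the volume left uncovered by planks. We add the identity \eqref{eq:defect}, its equality case, and the resulting stability estimate.

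\subsection{Further questions}

Symmetry alone does not produce the property in Theorem~\ref{thm:main}. If $n\ge3$ and all principal $3\times3$ minors of $\Sigma$ are nonzero, then as $t\to0$,
\[
\PP[M(\Sigma)\ge t]=1-n\PP[|g_1|<t]+\frac{2t^2}{\pi}\sum_{i<j}(1-\Sigma_{ij}^2)^{-1/2}+O(t^3).
\]
Moving $\Sigma\ne I_n$ toward $I_n$ lowers the sum. So Litvak's simplex covariance is not a local minimizer in stochastic order for any $n\ge4$. We do not know whether the root covariances are the only ones. Our proof also gives no explicit value of $\delta$, and we have not shown that the neighborhood in Theorem~\ref{thm:zones} can be chosen independently of the width.

\subsection{AI assistance}

This note was written by an AI model. None of its arguments relies on numerical computation.

\end{document}
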